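\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Nl}{\mathcal{N}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\ma}[1]{\mathbf{#1}}
\newcommand{\tma}[1]{\widetilde{\mathbf{#1}}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hb}{\widehat{\beta}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

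\title{A Nearly Optimal McMillan Degree Lower Bound\\
for Decaying Impulse Responses in White Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The McMillan degree of a linear time-invariant system is the rank of the Hankel matrix of its impulse response.
Noisy measurements can only bound this rank from below,
and the usual bounds count the singular values that exceed the norm of the noise.
Here we ask when a lower bound can equal the true degree.
We consider $N$ samples of a scalar impulse response in circular white Gaussian noise of known level $\epsilon$,
and we call the Euclidean distance from the response to those of lower degree its margin.
No valid bound is reliably exact unless the margin is at least of order $\epsilon$.
We construct a randomized bound that holds with probability $1-\alpha$ for every system.
It equals the McMillan degree with probability $1-\alpha$
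whenever the margin is at least $C\epsilon\log^{5/2}(N/\alpha)$
and the response from time $N/2$ onward has norm at most $\epsilon$.
The required margin depends neither on the degree nor on the separation of the poles,
and the cost in exact arithmetic is $N^3$ up to logarithms.
A similar guarantee holds for bounded responses that do not decay,
if the record is longer by a logarithmic factor than the window on which the margin is measured.
In contrast, there are systems of degree $q$ with margin of order $\epsilon q^{1/5}$
whose $q$th Hankel singular value lies below the root mean square norm of the noise under every fixed weighting.
\end{abstract}

\section{Introduction}
A discrete-time, linear time-invariant system with one input and one output
is determined by its impulse response $\ma h=(h_t)_{t\ge0}$.
Its \emph{McMillan degree} is the size of its smallest state-space model,
\begin{equation}
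\Mc(\ma h)\coloneqq\min\{q:\ h_t=\ma c^*\ma A^t\ma b\ \text{ for all $t$, for some }
\ma A\in\C^{q\times q},\ \ma b,\ma c\in\C^q\}.
\end{equation}
We set $\Mc(\ma 0)=0$, and $\Mc(\ma h)=\infty$ if there is no such model.
Most identification algorithms need this number before they can start.
With exact data it is a rank.

\begin{theorem}[Kronecker; Ho and Kalman \cite{HK66}]\label{thm:HK}
The McMillan degree $\Mc(\ma h)$ is the rank of the infinite Hankel matrix $\ma H_\infty=[h_{j+k}]_{j,k\ge0}$.
\end{theorem}

An experiment provides only finitely many noisy samples,
\begin{equation}\label{eq:data}
\widetilde h_t=h_t+g_t,\qquad 0\le t<N.
\end{equation}
Weak modes can always hide in the noise, so such data give only a lower bound on the degree.
Hokanson \cite{Hok20} obtained one by bounding the norm of the Hankel matrix of the noise
and counting the singular values of the measured Hankel matrix above that level.
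In his experiments the bound often falls short of the true degree.
This leaves open whether the missing modes are beyond the reach of the data
or only beyond the reach of singular values.

\subsection{Lower Bounds and Margins}
Let $\hq$ be an integer computed from \eqref{eq:data}, possibly with extra randomness.
We call $\hq$ \emph{valid at level $\alpha$} if
\begin{equation}
\prob[\,\hq>\Mc(\ma h)\,]\le\alpha\quad\text{for every sequence }\ma h.
\end{equation}
To equal the true degree, a valid bound must rule out every system of lower degree.
The difficulty of doing so is measured by the \emph{margins}
\begin{equation}
\rho_T(\ma h)\coloneqq\inf_{\Mc(\ma h')<\Mc(\ma h)}\Big(\sum_{t<T}|h_t-h_t'|^2\Big)^{1/2},
\qquad \rho(\ma h)\coloneqq\rho_\infty(\ma h).
\end{equation}
For a stable system, $\rho(\ma h)$ is the least $\Hd^2$ error incurred by giving up one state.

\subsection{Noise Model}
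Throughout, the $g_t$ are independent with distribution $\CN(0,\epsilon^2)$,
whose density is $(\pi\epsilon^2)^{-1}e^{-|g|^2/\epsilon^2}$, and $\epsilon>0$ is known.
Real white Gaussian noise takes this form after we add independent imaginary noise of the same variance.
Our algorithm therefore applies to real data as well, with the noise level multiplied by $\sqrt2$.

\subsection{Related Problems}
A sum of $q$ distinct complex exponentials with nonzero amplitudes has McMillan degree $q$.
Hence the same question arises when counting lines in magnetic resonance spectroscopy or modes in vibration testing.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, gives a valid bound computed with polynomially many operations of exact arithmetic.
For a response that has died out by the middle of the record,
the bound is exact with probability $1-\alpha$ once $\rho(\ma h)\ge C\epsilon\log^{5/2}(N/\alpha)$.
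For $\alpha\le1/10$, no valid bound achieves this at any system with $\rho(\ma h)\le\epsilon$ (Proposition~\ref{prop:limit}).
Thus, for such responses and up to the logarithmic factor,
the margin alone decides whether the degree can be certified.
Theorem~\ref{thm:window} extends the guarantee to bounded responses,
at the price of a logarithmic factor in the length of the record.

The required margin does not grow with the degree $q$,
although the two usual arguments both lose a power of $q$.
Estimating the response itself incurs a worst-case error of at least $\epsilon\sqrt q$.
Comparing singular values with the norm of the noise can require a margin of order $\epsilon q^{1/5}$,
however the Hankel matrix is weighted (Proposition~\ref{prop:svd}).
We instead compute the degree as the winding number of the all-pass function that carries the poles.
We estimate the phase of this function one frequency scale at a time.

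\section{Background}
Our construction draws on four subjects:
singular value thresholds, model selection, Hankel operators, and circular Gaussian noise.
We review each and record the facts used later.

\subsection{Singular Value Thresholds}
Let $n=\lceil N/2\rceil$ and $q=\Mc(\ma h)$, and let $\ma H_{n,n}$ be the leading $n\times n$ block of $\ma H_\infty$.
By Weyl's theorem, the bound of \cite{Hok20} is exact with probability $1-\alpha$ when
$\sigma_q(\ma H_{n,n})\ge C\epsilon\sqrt{N\log(N/\alpha)}$.
The $n\times n$ Hankel matrix of a sequence $\ma e$ has norm at most $\sqrt n\|\ma e\|_2$,
so $\rho(\ma h)\ge\sigma_q(\ma H_{n,n})/\sqrt n$.
This inequality can be far from tight.
For $\ma h=(\rho,0,0,\ldots)$ the singular value condition requires $\rho$ of order $\epsilon\sqrt{N\log(N/\alpha)}$.

Related thresholds have been studied for sums of exponentials \cite{AG21}
and for systems driven by random inputs \cite{SRD21,ZJP25}.
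The guarantees in the last two papers are again stated in terms of Hankel singular values.
Zheng, Jedra, and Prouti\`ere \cite{ZJP25} ask for the fundamental limits of rank estimation in their setting.
Liu and Zhang \cite{LZ21} give limits for counting undamped lines in bounded noise, in terms of their separation.
Segman, Sadka, and Talmon \cite{SST26} use the eigenvectors of a matrix pencil instead of singular values.
They give a sufficient condition for a computed pole to be near a true one,
but no guarantee that every pole is found.

\subsection{Model Selection}
Information criteria \cite{Aka74} compare least squares fits of different degrees, each of which is a nonconvex problem.
They are usually analyzed for a fixed number of modes; see, e.g., \cite{NK11}.
For unrestricted poles, Ostrovskii \cite{Ost24} estimates a response of degree $q$ in polynomial time
with error $\epsilon\sqrt q$ up to logarithms.
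The factor $\sqrt q$ is unavoidable, because the responses of degree at most $q$ contain a $q$-dimensional subspace.
To our knowledge, no earlier procedure, efficient or not,
is known to recover the degree for arbitrary pole configurations
from a margin of $\epsilon$ times a power of $\log N$.

\subsection{Hankel Operators}\label{sec:hankel}
We identify a sequence with its power series $\sum_t[u]_tz^t$,
and write $u(x)$ for the value at $z=e^{ix}$.
Integrals and $L^p$ norms on the circle use $dx/2\pi$, and $\langle u,v\rangle=\int u\bar v$.
We write $\Hd^2$ and $\Hd^\infty$ for the Hardy spaces and $\Pl_k$ for the polynomials of degree less than $k$.
The orthogonal projections of $L^2$ onto $\Hd^2$, $\Pl_n$, and a closed subspace $E$ are $P_+$, $P_n$, and $P_E$.

The following facts are standard \cite{Gar07,Pel03}.
Suppose $\ma h\in\ell_2$ has finite degree $q$, so that it decays geometrically.
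Define a conjugate-linear operator $\Gamma$ on $\Hd^2$ by
$\langle v,\Gamma u\rangle=\sum_th_t[uv]_t$.
The coefficients of $\Gamma u$ are the conjugates of those of $\ma H_\infty u$, and
\begin{equation}\label{eq:mult}
\Gamma(\chi u)=P_+(\bar\chi\,\Gamma u)\qquad\text{for }\chi\in\Hd^\infty.
\end{equation}
The null space of $\Gamma$ is $B\Hd^2$,
where $B$ is the Blaschke product of degree $q$ that vanishes at the poles of the system.
The range of $\Gamma$ is the \emph{state space} $\St=\Hd^2\ominus B\Hd^2$,
which has dimension $q$ and is invariant under the backward shift.
On the circle $B=e^{i\beta}$ for a smooth increasing \emph{phase} $\beta$, and
\begin{equation}\label{eq:winding}
\beta(x+2\pi)-\beta(x)=2\pi q.
\end{equation}
The reproducing kernel of $\St$ is
\begin{equation}\label{eq:sx}
s_x(y)=\frac{1-\overline{B(x)}B(y)}{1-e^{i(y-x)}},\qquad\|s_x\|_2^2=\beta'(x).
\end{equation}

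\begin{theorem}[Pick and Nevanlinna; Sarason {\cite{Sar67}}]\label{thm:pick}
Let $B$ be a Blaschke product of degree $q\ge1$ and let $u\in\Hd^2$.
Then $u-cb\in B\Hd^2$ for some $c\in\C$ and some Blaschke product $b$ of degree less than $q$.
\end{theorem}

We also use the Jackson kernel $J_m$, $m\ge1$ \cite[Ch.~7]{DL93}.
It is a nonnegative trigonometric polynomial of degree at most $m$ with mean one
and $\int_{-\pi}^\pi|x|J_m(x)\,dx\le C/m$.

Finally, let $E$ be a finite-dimensional space of polynomials,
and let $\ma u(x)=[u_1(x),\ldots,u_r(x)]$ list an orthonormal basis.
The \emph{compression} to $E$ of the Hankel matrix of a sequence $\ma e$ is the complex symmetric matrix
\begin{equation}
\ma H_E(\ma e)\coloneqq\Big[\sum_te_t[u_iu_j]_t\Big]_{i,j=1}^r.
\end{equation}
Its rank is at most $\Mc(\ma e)$ by Theorem~\ref{thm:HK}.
If $u=\ma u\ma c$, then $\|\ma H_E(\ma h)\ma c\|_2=\|P_E\Gamma u\|_2$.
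Suppose all products $u_iu_j$ have degree less than $d$.
Let $\Phi$ be the matrix with rows $\ma u(x)/\sqrt d$ for $x$ in the grid $\Omega_d=\{2\pi j/d:0\le j<d\}$,
and let $\widehat{\ma e}$ be the unitary discrete Fourier transform of $(e_t)_{t<d}$. Then
\begin{equation}\label{eq:circ}
\ma H_E(\ma e)=\sqrt d\,\Phi^\top\diag(\widehat{\ma e})\,\Phi,\qquad\Phi^*\Phi=\ma I.
\end{equation}
This is the circulant embedding used in \cite{Hok20}.
If $\ma e$ is circular white noise, then so is $\widehat{\ma e}$.

\subsection{Circular Gaussian Noise}
We need three facts about a record $\ma y\sim\CN(\ma a,\epsilon^2\ma I)$.
The first is a standard splitting device \cite{Nem00}.
Draw independent $\ma g_1,\ldots,\ma g_p\sim\CN(\ma 0,\epsilon^2\ma I)$.
Computing covariances shows that the records
\begin{equation}\label{eq:split}
\ma y_j=\ma y+\sqrt p\,\Big(\ma g_j-\frac1p\sum_i\ma g_i\Big),\qquad1\le j\le p,
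\end{equation}
are independent, each with distribution $\CN(\ma a,p\epsilon^2\ma I)$.

Second, write $\prob_{\ma a}$ for the law of $\ma y$. A direct calculation gives
\begin{equation}\label{eq:lr}
\E_{\ma b}\Big[\frac{d\prob_{\ma a}}{d\prob_{\ma b}}\,\frac{d\prob_{\ma a'}}{d\prob_{\ma b}}\Big]
=\exp\big(2\re\langle\ma a-\ma b,\ma a'-\ma b\rangle/\epsilon^2\big).
\end{equation}
By the Cauchy--Schwarz inequality, any event $F$ determined by $\ma y$ and independent randomness satisfies
\begin{equation}\label{eq:shift}
\prob_{\ma a}[F]\le\exp(\|\ma a-\ma b\|_2^2/\epsilon^2)\,\prob_{\ma b}[F]^{1/2}.
\end{equation}
The third fact is Klartag's tube inequality in codimension one.

\begin{theorem}[Klartag {\cite[Cor.~1.2]{Kla18}}]\label{thm:klartag}
Let $f:\C^N\to\C$ be holomorphic with $f(\ma a)=0$, and let $\ma y\sim\CN(\ma a,\epsilon^2\ma I)$.
For each $s>0$, with probability at least $1-e^{-s^2}$ there is a zero of $f$ within distance $\epsilon s$ of $\ma y$.
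\end{theorem}

\section{McMillan Degree Lower Bound}
We now state the main result. The algorithm is given in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property.
Let $N\ge2$, $0<\alpha\le1/2$, $n=\lceil N/2\rceil$, and $L=\lceil C_0\log(N/\alpha)\rceil$.
Let $\hq$ be the output of Algorithm~\ref{alg} on the data \eqref{eq:data},
with independent $\CN(0,\epsilon^2)$ noise and $\epsilon$ known.
\begin{enumerate}
\item[(a)] For every sequence $\ma h$, we have $\prob[\,\hq>\Mc(\ma h)\,]\le\alpha$.
\item[(b)] If $\ma h$ has finite degree $q\ge1$ and
\begin{equation}\label{eq:hyp}
\sum_{t\ge n}|h_t|^2\le\epsilon^2,\qquad\rho(\ma h)\ge\epsilon L^{5/2},
\end{equation}
then $\prob[\,\hq=q\,]\ge1-\alpha$.
This remains true if a fixed vector of norm at most $\epsilon$ is added to the data.
\item[(c)] The algorithm takes $O(N^3L^4)$ operations,
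where exact arithmetic, elementary functions, rounding, and Gaussian draws have unit cost.
\end{enumerate}
\end{theorem}

The poles may be clustered or repeated, and the amplitudes may be arbitrarily large.
Part (a) holds for every value of $C_0$, so validity involves no unknown constant.

\subsection{Optimality}
Before the proof, we check how far \eqref{eq:hyp} is from necessary.

\begin{proposition}\label{prop:limit}
Let $\hq$ be any bound from $N$ samples that is valid at level $\alpha$.
Then every $\ma h$ of finite positive degree satisfies
\begin{equation}\label{eq:limit}
\prob[\,\hq=\Mc(\ma h)\,]\le\sqrt\alpha\,\exp\big(\rho_N(\ma h)^2/\epsilon^2\big).
\end{equation}
Moreover, for all large $N$ there is a response of degree one that meets the first condition in \eqref{eq:hyp},
has $\rho(\ma h)^2=\frac18\epsilon^2\log N$, and satisfies $\prob[\,\hq=1\,]\le\sqrt{2\alpha}$.
\end{proposition}
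\begin{proof}
Under any $\ma h'$ of lower degree, the event $\hq=\Mc(\ma h)$ has probability at most $\alpha$.
Apply \eqref{eq:shift} and take the infimum over $\ma h'$ to get \eqref{eq:limit}.

For the second claim, set $s^2=\frac18\epsilon^2\log N$, $J=\lfloor\sqrt N\rfloor$, and $r^2=1-N^{-3/4}$.
For $0\le j<J$ let $h^{(j)}_t=sN^{-3/8}(re^{2\pi ij/J})^t$.
Each response has margin $s$, and its tail has squared norm $s^2r^{2n}\le\epsilon^2$ for large $N$.
On the first $N$ samples, distinct responses have inner product at most $Cs^2N^{-1/4}$ in modulus.
By \eqref{eq:lr}, the likelihood ratio of their uniform mixture against $\ma h=\ma 0$ has second moment at most
$N^{1/4}/J+\exp(CN^{-1/4}\log N)$, which is at most $2$ for large $N$.
By Cauchy--Schwarz, the average of $\prob[\,\hq=1\,]$ over $j$ is at most $\sqrt{2\alpha}$.
\end{proof}

Since $\rho_N\le\rho$, exactness with probability $1-\alpha\ge9/10$ forces $\rho(\ma h)>\epsilon$.
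This holds even for a bound designed with the particular system $\ma h$ in mind.
The second claim shows that the exponent $5/2$ cannot be lowered below $1/2$.

\subsection{Algorithm}\label{sec:alg}
Let $M$ be the smallest power of two with $M\ge64NL$, and set
\begin{equation}
D=128M^2,\qquad p=2\log_2M-3,\qquad\epsilon_1=\epsilon\sqrt p.
\end{equation}
A \emph{phase model} is a pair $(k,w)$, where $k\in\{0,\ldots,n\}$
and $w$ is a polynomial of degree at most $40M^2$ with no zeros in the closed unit disc.
Its phase is
\begin{equation}
\hb(x)=kx+2\arg w(x),
\end{equation}
with a continuous branch of the argument.

The idea is as follows.
Suppose $\hb$ reproduces the increments of $\beta$ over distances up to $1/m$.
Then $w\Pl_{k+m}$ nearly contains the state space and has about $m$ further dimensions.
These form the null space of the compressed Hankel matrix,
and the argument of its reproducing kernel gives the increments of $\beta$ exactly.
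We can estimate this kernel pointwise from noisy data, accurately enough to halve $m$.
Once $m$ reaches one, the winding number \eqref{eq:winding} is determined.

\begin{algo}\label{alg}
The inputs are $\widetilde h_0,\ldots,\widetilde h_{N-1}$, $\epsilon$, and $\alpha$.
If a matrix to be inverted is singular, return $\hq=0$.
\begin{enumerate}
\item \emph{Split.}
Extend the record to length $D$ with independent $\CN(0,\epsilon^2)$ entries.
Use \eqref{eq:split} to make $p$ independent copies with noise level $\epsilon_1$.
Set $(k,w)=(0,1)$.
\item For $m=M/8,M/16,\ldots,1$, do the following.
\begin{enumerate}
\item \emph{Measure.}
Let $E=w\Pl_{k+m}$, with orthonormal basis $\ma u$, and let $\mu=\epsilon_1L\sqrt m$.
Let $\tma H_1$ and $\tma H_2$ be the compressions to $E$ formed from two unused copies.
For $x,y\in(2\pi/M)\mathbb Z$ define
\begin{align}
\widetilde K(x,y)&=\ma u(x)\big(\ma I+\mu^{-2}\tma H_2^*\tma H_1\big)^{-1}\ma u(y)^*,\label{eq:Kt}\\
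\Delta(x,y)&=\hb(x)-\hb(y)+2\Arg\Big[\widetilde K(x,y)\,e^{-i(\hb(x)-\hb(y)+(m-1)(x-y)/2)}\Big].\label{eq:Delta}
\end{align}
Here $\Arg$ is the principal argument, with $\Arg0=0$.
\item \emph{Integrate.}
Set $\theta(0)=0$.
For each grid point $x\in(0,2\pi]$ in increasing order, set $\theta(x)=\theta(y)+\Delta(x,y)$,
where $y$ is the largest multiple of $\pi/(4m)$ less than $x$.
Let $\theta_0$ be the periodic piecewise linear interpolant of $\theta(x)-\theta(2\pi)x/2\pi$.
\item \emph{Rebuild.}
Let $f$ be the polynomial with zero constant term for which $2\im f-J_M*\theta_0$ is constant on the circle.
If $\sum_j|[f]_j|>M$, return $\hq=0$.
Otherwise replace $w$ by the Taylor polynomial of $e^f$ of degree $40M^2$,
and replace $k$ by an integer in $[0,n]$ nearest to $\theta(2\pi)/2\pi$.
\end{enumerate}
\item \emph{Test.}
Let $E_0=P_n(w\Pl_k)$, and return $\hq=0$ if this space is trivial.
Otherwise let $\ma u$ be an orthonormal basis and $\tma H$ the compression to $E_0$ formed from the last copy.
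Return $\hq=\dim E_0$ if
\begin{equation}\label{eq:test}
\epsilon_1\sqrt{\log(1/\alpha)}\ \max_{x\in\Omega_N}\|\ma u(x)\tma H^{-1}\|_2<1,
\end{equation}
and return $\hq=0$ if not.
\end{enumerate}
\end{algo}

When step 2(c) does not stop, it produces a phase model.
Indeed, $f$ has degree at most $M$, so $|f|\le eM$ for $|z|\le1+1/M$.
Cauchy's estimates for the coefficients of $e^f$ then give
\begin{equation}\label{eq:taylor}
|we^{-f}-1|\le e^{2eM}\sum_{j>40M^2}e^{-j/(4M)}\le e^{-M}\qquad\text{for }|z|\le1+\tfrac1{2M}.
\end{equation}

In the analysis, $C_1\ge1$ is an absolute constant chosen in Lemma~\ref{lem:update}, and $\kappa=C_1/L$.
We call a phase model \emph{$m$-accurate} if its error $\varphi=\hb-\beta$ satisfies
\begin{equation}\label{eq:acc}
|\varphi(x)-\varphi(y)|\le\kappa(1+m|x-y|)\quad\text{and}\quad|\varphi'(x)|\le M^2
\qquad\text{for all }x,y\in\R.
\end{equation}
The letter $C$ denotes absolute constants that depend on neither $C_0$ nor $C_1$.
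We fix $C_1$ first and then take $C_0$ large.
Accordingly, $o(X)$ denotes a quantity whose ratio to $X$ tends to zero as $C_0\to\infty$,
uniformly in all other parameters. For example,
\begin{equation}
\log D=o(L),\qquad p=o(L),\qquad\log(1/\alpha)=o(L),\qquad\kappa\log M=o(1).
\end{equation}
In Sections~\ref{sec:margin}--\ref{sec:update}, the response $\ma h$ has finite degree $q\ge1$ and satisfies \eqref{eq:hyp}.
We write $\rho=\rho(\ma h)$ and use the notation of Section~\ref{sec:hankel}.

\subsection{Bounds from the Margin}\label{sec:margin}
The margin is defined by a nonconvex problem.
The first step converts it into a linear inequality.
The link \eqref{eq:flat} below, between $\Hd^2$ approximation and Hankel operators on $\Hd^\infty$,
belongs to the theory of Baratchart and Seyfert \cite{BS02}.

\begin{lemma}\label{lem:margin}
We have $q\le n$, $\beta'\le4n$, and $\|v-P_nv\|_2\le(\epsilon/\rho)\|v\|_2$ for $v\in\St$. Moreover,
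\begin{equation}\label{eq:key}
\|P_\St u\|_\infty\le\Lambda\|\Gamma u\|_2\quad\text{for all }u\in\Hd^2,
\qquad\text{where }\Lambda=\frac{C\sqrt{\log2n}}{\rho}.
\end{equation}
In particular, $\epsilon_1\Lambda=o(L^{-3/2})$.
\end{lemma}
\begin{proof}
Let $b$ be a Blaschke product of degree less than $q$.
By \eqref{eq:mult}, $\|\Gamma b\|_2$ is the distance from $\Gamma1=\sum_t\bar h_tz^t$ to $\Hd^2\ominus b\Hd^2$.
If $\sum_t\bar h'_tz^t$ lies in that space, then the Hankel operator of $\ma h'$ vanishes on $b\Hd^2$,
so $\Mc(\ma h')<q$. Hence $\|\Gamma b\|_2\ge\rho$.
By Theorem~\ref{thm:pick}, every $u\in\Hd^2$ therefore has a representative $u^\flat$ with
\begin{equation}\label{eq:flat}
u-u^\flat\in B\Hd^2,\qquad\|u^\flat\|_\infty\le\|\Gamma u\|_2/\rho.
\end{equation}

The first condition in \eqref{eq:hyp} says that $\|\Gamma z^n\|_2\le\epsilon$.
For $v\in\St$ and $f\in\Hd^2$ we have $\langle v,z^nf\rangle=\langle v,(z^n)^\flat f\rangle$.
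This gives $\|v-P_nv\|_2\le(\epsilon/\rho)\|v\|_2\le\frac12\|v\|_2$.
So $P_n$ is injective on $\St$, and $q\le n$.
By backward shift invariance, the coefficients of $v$ with indices in $[jn,(j+1)n)$ have norm at most $2^{-j}\|v\|_2$.
Thus $\|v\|_\infty\le2\sqrt n\|v\|_2$.
By \eqref{eq:sx} and Cauchy--Schwarz, $\beta'\le4n$ and
\begin{equation}\label{eq:sxbound}
|s_x|\le\min(4n,2/|\zeta|),\qquad\text{where }\zeta=1-ze^{-ix}.
\end{equation}

Fix $x$. Let $J=\lceil\log_2n\rceil$ and $a_j=1/(1+2^j\zeta)$ for $0\le j\le J$,
and put $a_{-1}=1$ and $a_{J+1}=0$.
For $0\le j\le J+1$, the function $a_{j-1}-a_j$ is bounded and has no zeros in the open disc.
Let $\chi_j\in\Hd^\infty$ be a square root of it, so that $\sum_j\chi_j^2=1$.
Since $\re\zeta\ge0$,
\[
|\chi_j|^2\le C\min\Big(2^j|\zeta|,\frac1{2^j|\zeta|}\Big)\quad(j\le J),
\qquad|\chi_{J+1}|^2\le\min\Big(1,\frac1{n|\zeta|}\Big).
\]
Hence $\sum_j|\chi_j|^2\le C$, and $\|\chi_js_x\|_1\le C$ for each $j$ by \eqref{eq:sxbound}.
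Now $u$ and $\sum_j\chi_j(\chi_ju)^\flat$ differ by an element of $B\Hd^2$.
Using \eqref{eq:flat} and then \eqref{eq:mult},
\[
|P_\St u(x)|=\Big|\sum_j\langle\chi_j(\chi_ju)^\flat,s_x\rangle\Big|
\le\frac C\rho\sum_j\|\bar\chi_j\Gamma u\|_2
\le\frac{C\sqrt{J+2}}\rho\,\|\Gamma u\|_2.
\]
The last claim follows from \eqref{eq:hyp}, since $p$ and $\log2n$ are both $o(L)$.
\end{proof}

\subsection{Subspaces from a Phase Model}
Fix an integer $0\le m\le M$ and an $m$-accurate phase model. Put
\[
E=w\Pl_{k+m},\qquad\Theta=z^{k+m}w/\bar w,\qquad\Psi=\Theta\bar B=e^{i(mx+\varphi)}.
\]
Let $Q=\Theta P_+\bar\Theta$ and $Q_B=BP_+\bar B$ be the projections onto $\Theta\Hd^2$ and $B\Hd^2$.
Both $w$ and $1/w$ lie in $\Hd^\infty$.
So for $u\in\Hd^2$, we have $P_+(\bar\Theta u)=0$ exactly when $u/w\in\Pl_{k+m}$. That is,
\begin{equation}\label{eq:E}
E=\Hd^2\cap\ker Q.
\end{equation}
Thus $E$ is the null space of a Toeplitz operator.
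As in \cite{MP05}, we study it through the argument of the symbol.

\begin{lemma}\label{lem:space}
Under these assumptions,
\begin{align}
\dist(v,E)&\le C\kappa\|v\|_2&&\text{for }v\in\St,\label{eq:near}\\
\dist(v,E\cap B\Hd^2)&\le2\|Qv\|_2&&\text{for }v\in B\Hd^2,\label{eq:nearnull}\\
\|u\|_\infty&\le2\Lambda\|\Gamma u\|_2+C\sqrt m\,\|u-P_\St u\|_2&&\text{for }u\in E.\label{eq:sup}
\end{align}
\end{lemma}
\begin{proof}
Let $\Psi_0=z^m(J_m*e^{i\varphi})$ if $m\ge1$, and let $\Psi_0$ be the constant $e^{i\varphi(0)}$ if $m=0$.
Then $\Psi_0$ is a polynomial of degree at most $2m$ with $\|\Psi_0\|_\infty\le1$.
By \eqref{eq:acc}, $\|\Psi-\Psi_0\|_\infty\le C\kappa$.
For $f\in\Hd^2$, the function $\Theta f$ is within $C\kappa\|f\|_2$ of $B\Psi_0f\in B\Hd^2$. Hence
\[
\|(I-Q_B)Q\|\le C\kappa\le\tfrac12.
\]
Let $V$ be $\Hd^2$ or $B\Hd^2$.
The adjoint of $Q:V\to\Theta\Hd^2$ is the restriction of $P_V$, which is bounded below by $\frac12$.
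So $Q|_V$ has a right inverse of norm at most $2$,
and $\dist(v,V\cap\ker Q)\le2\|Qv\|_2$ for $v\in V$.
Taking $V=B\Hd^2$ gives \eqref{eq:nearnull}.
Taking $V=\Hd^2$ gives \eqref{eq:near}, because $Qv=Q(I-Q_B)v$ for $v\in\St$.

For $u\in E$ we have $u-P_\St u=(Q_B-Q)u$.
The Cauchy integral formula for $P_+$ turns this into
\begin{equation}\label{eq:rep}
u(x)-P_\St u(x)=B(x)\langle u,Bd_x\rangle,
\qquad d_x(y)=\overline{\Psi(x)}\,\frac{\Psi(x)-\Psi(y)}{1-e^{i(y-x)}}.
\end{equation}
Define $d_x^0$ by replacing $\Psi$ with $\Psi_0$ in the numerator of the fraction.
Then $d_x^0$ is a polynomial.
Bernstein's inequality gives $|d_x^0(y)|\le C\min(m,1/|x-y|)$ for $|x-y|\le\pi$,
so $\|d_x^0\|_2\le C\sqrt m$.
The function $\Psi-\Psi_0$ is bounded by $C\kappa$ and its derivative by $2M^2$. Therefore
\begin{equation}\label{eq:L1}
\|d_x-d_x^0\|_1\le C\int_0^\pi\min(M^2,\kappa/s)\,ds\le C\kappa\log M=o(1).
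\end{equation}
Since $Bd_x^0$ is orthogonal to $\St$, equation \eqref{eq:rep} yields
\[
|u(x)|\le\|P_\St u\|_\infty+C\sqrt m\,\|u-P_\St u\|_2+\tfrac12\|u\|_\infty.
\]
Take the supremum over $x$ and apply \eqref{eq:key} to obtain \eqref{eq:sup}.
\end{proof}

Now suppose $m\ge1$, and let $\ma H=\ma H_E(\ma h)$ and $\mu=\epsilon_1L\sqrt m$.
The noise-free version of \eqref{eq:Kt} is
\[
K(x,y)=\ma u(x)\ma K\,\ma u(y)^*,\qquad\ma K=(\ma I+\mu^{-2}\ma H^*\ma H)^{-1}.
\]
Let $\Nl\subset E$ be the subspace that corresponds to the null space of $\ma H$,
and let $\Pi(x,y)$ be its reproducing kernel.
Then $K=\Pi+K_1$, where the positive semidefinite kernel $K_1$ comes from the nonzero singular values.
These singular values may be far below $\mu$.
The next lemma shows that $K_1$ is nevertheless small pointwise, and that $\Pi$ carries the phase.

\begin{lemma}\label{lem:kernel}
For all $x$ we have $\Pi(x,x)\le Cm$ and $K_1(x,x)\le m/L$.
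For $|x-y|\le1/m$,
\begin{equation}\label{eq:phase}
\Pi(x,y)=r(x,y)\,e^{i(\psi(x)-\psi(y))}\quad\text{with}\quad r(x,y)\ge\frac m2,
\qquad\psi=\hb+\frac{(m-1)x}2-\frac\varphi2.
\end{equation}
\end{lemma}
\begin{proof}
Because $\Gamma u\in\St$, inequality \eqref{eq:near} gives $\|P_E\Gamma u\|_2\ge\frac12\|\Gamma u\|_2$.
So $\Nl=E\cap B\Hd^2$.
On $\Nl$, inequality \eqref{eq:sup} reads $\|u\|_\infty\le C\sqrt m\|u\|_2$, which bounds $\Pi(x,x)$.

Next, $E\ominus\Nl=P_E\St$.
If $u=P_Ev$ with $v\in\St$, then $\|u-P_\St u\|_2\le\|u-v\|_2\le C\kappa\|u\|_2$ by \eqref{eq:near}.
Thus on $E\ominus\Nl$,
\[
\|u\|_\infty\le4\Lambda\|P_E\Gamma u\|_2+C\kappa\sqrt m\,\|u\|_2.
\]
The value $K_1(x,x)$ is the maximum of $|u(x)|^2$ over $u\in E\ominus\Nl$
with $\|u\|_2^2+\mu^{-2}\|P_E\Gamma u\|_2^2\le1$.
Hence $K_1(x,x)\le16\Lambda^2\mu^2+C\kappa^2m=o(m/L)$.

We turn to \eqref{eq:phase}. By \eqref{eq:E}, $\Nl=B\Hd^2\cap\Theta\bar z\,\overline{\Hd^2}$.
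The conjugate-linear isometry $u\mapsto\bar zB\Theta\bar u=e^{2i\psi}\bar u$ exchanges the two spaces in this intersection.
It therefore maps an orthonormal basis of $\Nl$ to another one, and
\[
\Pi(x,y)=e^{2i(\psi(x)-\psi(y))}\,\overline{\Pi(x,y)}.
\]
So $r$ is real. It is also continuous and nonnegative on the diagonal.
It remains to prove that $|\Pi(x,y)|\ge m/2$ for $|x-y|\le1/m$.

Let $e_x(y)=\sum_{j=0}^{m-1}e^{ij(y-x)}$ and $v_x=\overline{B(x)}Be_x$.
For $s=|x-y|\le\pi$, condition \eqref{eq:acc} gives
\[
|d_x(y)-e_x(y)|=\frac{|e^{i\varphi(x)}-e^{i\varphi(y)}|}{|1-e^{i(y-x)}|}\le
\begin{cases}C\min(M^2,\kappa/s),&s\le1/m;\\ C\min(\kappa m,1/s),&s>1/m.\end{cases}
\]
The first piece has $L^1$ norm $o(1)$, as in \eqref{eq:L1}.
The second has $L^2$ norm at most $C\sqrt{\kappa m}$.
For $u\in\Nl$, equation \eqref{eq:rep} and the bound $\|u\|_\infty\le C\sqrt m\|u\|_2$ now give
$|u(x)-\langle u,v_x\rangle|\le o(\sqrt m)\|u\|_2$.
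Equivalently, $\|\Pi(\cdot,x)-P_\Nl v_x\|_2=o(\sqrt m)$.
Also $P_+(\bar z^me_x)=0$, so by \eqref{eq:nearnull},
\[
\|v_x-P_\Nl v_x\|_2\le2\|P_+(\bar\Psi e_x)\|_2
\le2\|(e^{-i\varphi}-e^{-i\varphi(x)})e_x\|_2\le C\sqrt{\kappa m}.
\]
In the last step the function inside the norm is again bounded by $C\min(\kappa m,1/s)$.
Thus $\|\Pi(\cdot,x)-v_x\|_2=o(\sqrt m)$, while $\|v_x\|_2=\sqrt m$. For $|x-y|\le1/m$ we conclude that
\[
|\Pi(x,y)|=|\langle\Pi(\cdot,y),\Pi(\cdot,x)\rangle|\ge|\langle e_y,e_x\rangle|-o(m)
\ge m\cos\tfrac12-o(m)\ge\frac m2.\qedhere
\]
\end{proof}

\subsection{Bounds on Noise}
The compressed noise can have norm much larger than $\mu$,
so a normwise perturbation bound for \eqref{eq:Kt} is of no use.
Instead we use the fact that \eqref{eq:Kt} is holomorphic in the noise of the first copy
and in the conjugate noise of the second.
Every nonconstant term of its Neumann series then has mean zero.
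The benefit of such asymmetric constructions is known for unstructured matrices \cite{BCN23,CCF21}.
The following lemma requires only that the rows of the unperturbed inverse be short.

\begin{lemma}\label{lem:noise}
Let $\ma R\in\C^{d\times d}$, where $d\le2^L$, have rows of Euclidean norm at most $\tau$,
and suppose $\eta=4\tau\sqrt L\le\frac14$.
Let $\ma W$ have entries $|\ma R_{xy}|^2$, and let $\Xi$ be diagonal with independent $\CN(0,1)$ entries.
With probability at least $1-d^24^{-L}$, the matrix $\tma R=(\ma I+\ma R\Xi)^{-1}\ma R$ exists,
its rows have norm at most $2\tau$, and for all $x,y$,
\begin{equation}\label{eq:entry}
|\tma R_{xy}-\ma R_{xy}|\le\sum_{j=1}^{L-1}(4\sqrt L)^j[\ma W^{j+1}]_{xy}^{1/2}+2^{1-L}\tau.
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi_i$ be the diagonal entries of $\Xi$,
and consider $X=\sum a_{i_1\cdots i_j}\xi_{i_1}\cdots\xi_{i_j}$.
By Wick's formula, $\E|X|^2$ is the sum of the inner products of the tensor $a$ with its $j!$ permutations.
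So $\E|X|^2\le j!\,\|a\|_2^2$.
Applying this to $X^s$, whose tensor is $a^{\otimes s}$, gives $\E|X|^{2s}\le(js)!\,\|a\|_2^{2s}$.
For $1\le j<L$ take $s=\lceil L/j\rceil$, so that $L\le js\le2L$.
Markov's inequality gives
\[
\prob\big[\,|X|>(4\sqrt L)^j\|a\|_2\,\big]\le\Big(\frac{2L}{16L}\Big)^{js}\le8^{-L}.
\]
The $(x,y)$ entry of $\ma R_j=\ma R(\Xi\ma R)^j$ has this form, with $\|a\|_2^2=[\ma W^{j+1}]_{xy}$.
Also $\prob[\,|\xi_i|>4\sqrt L\,]=e^{-16L}$.
Outside an event of probability $Ld^28^{-L}\le d^24^{-L}$, we thus have $\|\Xi\|_2\le4\sqrt L$ and
\[
|[\ma R_j]_{xy}|\le(4\sqrt L)^j[\ma W^{j+1}]_{xy}^{1/2}\qquad\text{for all $x,y$ and }0\le j<L.
\]
The row sums of $\ma W$ are at most $\tau^2$, so for $j<L$ the rows of $\ma R_j$ have norm at most $\eta^j\tau$.
Consequently
\[
\|(\Xi\ma R)^L\|_2=\|\Xi\ma R_{L-1}\|_2\le\sqrt d\,\eta^L\le2^{-L}.
\]
The spectral radius of $\ma R\Xi$ is therefore less than one, and $\tma R=\sum_{j\ge0}(-1)^j\ma R_j$.
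Since $\ma R_{j+L}=\ma R_j(\Xi\ma R)^L$, the rows of $\ma R_j$ have norm at most $2^{-j}\tau$ for every $j\ge0$.
Summing the series proves both claims.
\end{proof}

\begin{lemma}\label{lem:measure}
Suppose step 2(a) starts from a fixed $m$-accurate phase model
and uses two independent records with mean $(h_t)_{t<D}$ and noise level $\epsilon_1$.
With probability at least $1-4D^24^{-L}$, the inverse in \eqref{eq:Kt} exists and
\begin{equation}\label{eq:incr}
|\Delta(x,y)-\beta(x)+\beta(y)|\le C/L\qquad\text{for all grid points with }|x-y|\le1/m.
\end{equation}
\end{lemma}
\begin{proof}
Elements of $E$ have degree less than $D/2$, so \eqref{eq:circ} applies with $d=D$. Define
\[
\ma T=\begin{bmatrix}\mu\ma I&-\ma H^*\\ \ma H&\mu\ma I\end{bmatrix},\quad
\tma T=\begin{bmatrix}\mu\ma I&-\tma H_2^*\\ \tma H_1&\mu\ma I\end{bmatrix},\quad
\ma Z=\begin{bmatrix}\Phi&\ma 0\\ \ma 0&\overline\Phi\end{bmatrix},\quad
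\ma J=\begin{bmatrix}\ma 0&\ma I\\ \ma I&\ma 0\end{bmatrix}.
\]
With $\gamma=\epsilon_1\sqrt D$, we have $\tma T=\ma T+\gamma\ma Z^*\ma J\Xi\ma Z$,
where $\Xi$ is diagonal with $2D$ independent $\CN(0,1)$ entries.
Put $\ma R=\gamma\ma Z\ma T^{-1}\ma Z^*\ma J$.
Then $\det\tma T=\det\ma T\det(\ma I+\ma R\Xi)$.
When this is nonzero, the resolvent identity gives $\tma R=\gamma\ma Z\tma T^{-1}\ma Z^*\ma J$.

Block inversion, together with $\ma H=\ma H^\top$, shows that
\[
\ma R=\begin{bmatrix}\ma X&\ma Y\\ \overline{\ma Y}&-\overline{\ma X}\end{bmatrix},
\qquad\ma X=\frac\gamma{\mu^2}\Phi\ma K\ma H^*\Phi^\top=\ma X^\top,
\qquad\ma Y=\frac\gamma\mu\Phi\ma K\Phi^*=\ma Y^*.
\]
Let $\lambda=\epsilon_1/(\mu\sqrt D)$.
The upper right blocks of $\ma R$ and $\tma R$ have entries $\lambda K(x,y)$ and $\lambda\widetilde K(x,y)$,
where $x,y$ range over $\Omega_D\supset\Omega_M$.
Furthermore,
\[
\ma X\ma X^*=\frac{\gamma^2}{\mu^2}\Phi(\ma K-\ma K^2)\Phi^*,\qquad
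\ma Y\ma Y^*=\frac{\gamma^2}{\mu^2}\Phi\ma K^2\Phi^*.
\]
By Lemma~\ref{lem:kernel}, the rows of $\ma R$ have squared norm $\epsilon_1^2K(x,x)/\mu^2\le C/L^2\eqqcolon\tau^2$.
The matrix $\ma K-\ma K^2$ is at most $\ma K$ and vanishes on the null space of $\ma H$.
So the rows of $\ma X$ have squared norm at most $\epsilon_1^2K_1(x,x)/\mu^2\le L^{-3}$.
The entries of $\ma Y$ are at most $a\coloneqq C\lambda m$ in modulus.
Lemma~\ref{lem:noise} applies with $\eta=CL^{-1/2}$.

Split the symmetric matrix $\ma W$ into its block diagonal part $\ma W_0$ and the remainder $\ma W_1$. Then
\[
\ma W^{j+1}=\ma W_0^{j+1}+\sum_{i=0}^j\ma W_0^i\ma W_1\ma W^{j-i}.
\]
The entries of $\ma W_1$ are at most $a^2$, and the row and column sums of $\ma W$ are at most $\tau^2$.
Hence the entries of the upper right block of $\ma W^{j+1}$ are at most $(j+1)a^2\tau^{2j}$.
For $j=1$ this block is that of $\ma W_0\ma W_1+\ma W_1\ma W_0$, whose entries are at most $2a^2L^{-3}$.
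Dividing \eqref{eq:entry} by $\lambda$,
\[
|\widetilde K(x,y)-K(x,y)|\le\frac{Cm}L+Cm\sum_{j\ge2}\sqrt{j+1}\,\eta^j+C2^{-L}\sqrt{mD}\le\frac{Cm}L.
\]
Since $K_1$ is positive semidefinite, $|K_1(x,y)|\le m/L$, and so $|\widetilde K-\Pi|\le Cm/L$.

Finally, let $|x-y|\le1/m$ and replace $\widetilde K$ by $\Pi$ in \eqref{eq:Delta}.
By \eqref{eq:phase}, the bracket then has modulus at least $m/2$
and argument $-(\varphi(x)-\varphi(y))/2\in[-\kappa,\kappa]$.
The formula would therefore return $\beta(x)-\beta(y)$ exactly.
An error of $Cm/L$ in the bracket changes its argument by at most $C/L$.
\end{proof}

\subsection{Updating the Phase}\label{sec:update}
The constant in \eqref{eq:incr} does not depend on $C_1$.
This is why errors do not accumulate from one scale to the next.

\begin{lemma}\label{lem:update}
For a suitable absolute constant $C_1$, the following holds.
If \eqref{eq:incr} is satisfied, then step 2(c) does not stop, and the new phase model is $\lfloor m/2\rfloor$-accurate.
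If also $m=1$, the new model has $k=q$.
\end{lemma}
\begin{proof}
For grid points $x,y\in[0,2\pi]$, the difference $\theta(x)-\theta(y)$
is a signed sum of at most $C(1+m|x-y|)$ values of $\Delta$, each covered by \eqref{eq:incr}.
So on the grid, the function $F=\theta-\beta$ satisfies
\begin{equation}\label{eq:F}
|F(x)-F(y)|\le C(1+m|x-y|)/L.
\end{equation}
In particular $|\theta(2\pi)-2\pi q|\le Cm/L$.
Because $q\le n$, the new value of $k$ also satisfies $|\theta(2\pi)-2\pi k|\le Cm/L$.
Hence \eqref{eq:F} holds on the grid for $F=kx+\theta_0-\beta$ as well.

Across one grid cell, $\beta$ and $kx$ each change by at most $8\pi n/M\le1/L$.
So \eqref{eq:F} extends to all of $[0,2\pi]$, and $|\theta_0'|\le CM/L$.
Since $F(x+2\pi)-F(x)$ is constant and $m\ge1$, the bound extends further to $\R$.
The Lipschitz bound on $\theta_0$ gives
\[
\|J_M*\theta_0-\theta_0\|_\infty\le C/L,\qquad\sum_j|[f]_j|\le C\|\theta_0'\|_2\le M,
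\]
so the algorithm does not stop.
By \eqref{eq:taylor} and Cauchy's estimate, a branch of $\arg w-\im f$ is bounded by $1/L$ on the circle,
and so is its derivative.
The new error $\varphi$ therefore differs from $F$ by a constant plus a term of size at most $C/L$.
It follows that
\[
|\varphi(x)-\varphi(y)|\le C_2(1+m|x-y|)/L,\qquad|\varphi'|\le5n+CM/L\le M^2,
\]
for an absolute constant $C_2\ge1$ that does not depend on $C_1$.

Take $C_1=5C_2$. For $m\ge2$ the new model is $(m/2)$-accurate.
For $m=1$ we get $2\pi|k-q|=|\varphi(2\pi)-\varphi(0)|<2\pi$, so $k=q$.
Then $\varphi$ is periodic, and its oscillation is at most $C_2(1+\pi)/L\le\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of (a)]
This is a direct application of Klartag's theorem.
Condition on all copies except the last, which fixes $E_0$, and suppose $\dim E_0>\Mc(\ma h)$.
Products of elements of $E_0$ have degree less than $N$.
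So step 3 uses only the first $N$ entries of the last copy, whose mean is $(h_t)_{t<N}$.
The polynomial $\det\ma H_{E_0}(\cdot)$ vanishes at this mean.
By Theorem~\ref{thm:klartag}, with probability at least $1-\alpha$ there are $\ma e\in\C^N$ and $\ma c\ne\ma 0$ with
$\|\ma e\|_2\le\epsilon_1\sqrt{\log(1/\alpha)}$ and $\tma H\ma c=\ma H_{E_0}(\ma e)\ma c$.
If $\tma H$ is invertible, \eqref{eq:circ} gives
\[
0<\|\tma H\ma c\|_2\le\|\ma e\|_2\max_{x\in\Omega_N}|\ma u(x)\ma c|
\le\|\ma e\|_2\,\|\tma H\ma c\|_2\max_{x\in\Omega_N}\|\ma u(x)\tma H^{-1}\|_2,
\]
so \eqref{eq:test} fails. Whether or not $\tma H$ is invertible, the algorithm returns zero.
\end{proof}

\begin{proof}[Proof of (b)]
First suppose that the extended record in step 1 has mean $(h_t)_{t<D}$.
The initial model is $(M/8)$-accurate, since $\beta'\le4n\le M/(8L)$.
Each pass through step 2 uses fresh copies,
so Lemmas~\ref{lem:measure} and~\ref{lem:update} apply conditionally on the earlier passes.
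Unless one of these passes fails, step 3 starts from a $0$-accurate model with $k=q$.

Let $E=w\Pl_q$, and write $u\in E$ as $u=u_0+z^nv$ with $u_0=P_nu$.
The Lebesgue constant of $P_n$ is at most $C\log2n$,
so $\|u_0\|_\infty$ and $\|v\|_\infty$ are at most $o(L)\|u\|_\infty$.
By \eqref{eq:mult}, $\|\Gamma(z^nv)\|_2\le\|v\|_\infty\|\Gamma z^n\|_2\le\epsilon\|v\|_\infty$.
Inequality \eqref{eq:sup} with $m=0$ then gives
\[
\|u\|_\infty\le2\Lambda\|\Gamma u_0\|_2+\epsilon\Lambda\,o(L)\|u\|_\infty,
\qquad\text{so}\qquad\|u\|_\infty\le4\Lambda\|\Gamma u_0\|_2.
\]
Thus $P_n$ is injective on $E$, and $\dim E_0=q$.
By Lemma~\ref{lem:margin} and \eqref{eq:near}, every unit vector in $\St$ is within $o(1)$ of $E_0$.
Therefore $\|\Gamma u_0\|_2\le2\|P_{E_0}\Gamma u_0\|_2$, and
\[
\epsilon_1\|u_0\|_\infty\le o(L^{-1/2})\,\|P_{E_0}\Gamma u_0\|_2\qquad\text{for all }u_0\in E_0.
\]
This says that $\ma H=\ma H_{E_0}(\ma h)$ is invertible and that $\epsilon_1\|\ma u(x)\ma H^{-1}\|_2=o(L^{-1/2})$.

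Now use \eqref{eq:circ} with $d=N$, and apply Lemma~\ref{lem:noise} to $\ma R=\epsilon_1\sqrt N\,\Phi\ma H^{-1}\Phi^\top$.
The rows of $\ma R$ have norms $\epsilon_1\|\ma u(x)\ma H^{-1}\|_2$.
By the resolvent identity $\tma R=\epsilon_1\sqrt N\,\Phi\tma H^{-1}\Phi^\top$,
whose rows have norms $\epsilon_1\|\ma u(x)\tma H^{-1}\|_2$.
With probability at least $1-N^24^{-L}$ these norms are $o(L^{-1/2})$, and \eqref{eq:test} holds.
Altogether, $\prob[\,\hq\ne q\,]\le4pD^24^{-L}\le2^{-L}$.

The actual mean of the extended record differs from $(h_t)_{t<D}$ in two ways.
It vanishes for $t\ge N$, and for $t<N$ it may include the added vector.
By \eqref{eq:hyp}, the difference has squared norm at most $2\epsilon^2$.
So \eqref{eq:shift} bounds the actual failure probability by $e^22^{-L/2}\le\alpha$.
\end{proof}

\begin{proof}[Proof of (c)]
In the basis $wz^j$, the Gram matrix is Toeplitz and the compressions are Hankel.
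Their entries, and the values of $w$ on the grid, take $O(D\log D)$ operations by the fast Fourier transform.
Orthonormalizing the basis and evaluating \eqref{eq:Kt} take $O(M^3)$ operations.
The same bound covers the Taylor coefficients of $e^f$, computed from $(e^f)'=f'e^f$.
There are $O(L)$ passes, the remaining steps cost no more, and $M=O(NL)$.
\end{proof}

\section{Responses That Do Not Decay}
Undamped or lightly damped modes violate the first condition in \eqref{eq:hyp}.
An exponential window restores this condition and does not change the degree.

\begin{theorem}\label{thm:window}
Under the noise assumptions of Theorem~\ref{thm:main}, there is a bound $\hq_*$ that is valid at level $\alpha$,
takes $O(N^3\log^5(N/\alpha))$ operations, and has the following property.
Suppose $\ma h$ is bounded, has finite degree $q\ge1$, and for some integer $T\ge1$ satisfies
\begin{equation}
N\ge4T\log\big(2+2T\|\ma h\|_\infty/\epsilon\big),\qquad
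\rho_T(\ma h)\ge C_3\,\epsilon\log^{5/2}(N/\alpha),
\end{equation}
where $C_3$ is an absolute constant.
Then $\prob[\,\hq_*=q\,]\ge1-\alpha$.
The bound does not need $T$ or $\|\ma h\|_\infty$ as input.
\end{theorem}
\begin{proof}
Let $J=\lceil\log_2N\rceil+1$. For each $S\in\{1,2,4,\ldots,2^{J-1}\}$ form the record
\[
e^{-t/S}\,\widetilde h_t+(1-e^{-2t/S})^{1/2}g_t',\qquad0\le t<N,
\]
with new independent $g_t'\sim\CN(0,\epsilon^2)$.
This has the form \eqref{eq:data} for the response $h_t^S=e^{-t/S}h_t$.
Run Algorithm~\ref{alg} on each record at level $\alpha/J$, and let $\hq_*$ be the largest output.
Windowing is a bijection on sequences that preserves degree, so $\hq_*$ is valid at level $\alpha$.

Since $T\le N$, one of the windows has $T\le S<2T$. For this window $\rho(\ma h^S)\ge e^{-1}\rho_T(\ma h)$, and
\[
\sum_{t\ge n}|h_t^S|^2\le\|\ma h\|_\infty^2\,\frac{e^{-2n/S}}{1-e^{-2/S}}
\le2T\|\ma h\|_\infty^2e^{-N/(2T)}\le\epsilon^2.
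\]
For $C_3$ large enough, Theorem~\ref{thm:main}(b) applies to this run.
With probability at least $1-\alpha$, it returns $q$ and no other run returns more.
\end{proof}

By Proposition~\ref{prop:limit}, no valid bound reliably certifies the degree from $T$ samples
unless $\rho_T(\ma h)$ is at least of order $\epsilon$.
So for bounded responses, $\hq_*$ is within logarithmic factors of every valid bound
in both the noise level and the number of samples.

\section{An Example with Two Time Scales}
One might hope to obtain Theorem~\ref{thm:main} from Weyl's theorem
by first truncating, filtering, or weighting the Hankel matrix.
The following example, with one fast mode and many slow ones, rules this out.
In this section $u(\zeta)$ denotes the value of $u$ at a point $\zeta$ of the disc.

Let $q\ge2$ and $r=q-1$. Let $\zeta_0=0$, and let $\zeta_1,\ldots,\zeta_r$ be the $r$th roots of $1/5$. For $a>0$ define
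\begin{equation}\label{eq:example}
h_t=a\sum_{j=0}^rc_j\zeta_j^t,\qquad c_0=1,\quad c_1=\cdots=c_r=r^{-1/2},
\end{equation}
with $0^0=1$. This response has degree $q$.

\begin{proposition}\label{prop:svd}
The response \eqref{eq:example} has $a/C\le\rho(\ma h)\le a$.
Let $\ma H$ and $\ma G$ be the leading blocks, of any common size, of the Hankel matrices of $\ma h$ and of the noise.
Then for all fixed matrices $\ma U$ and $\ma V$ of compatible size,
\begin{equation}
\sigma_q(\ma U^\top\ma H\ma V)\le\frac{Ca}{\epsilon\,q^{1/5}}\,
\big(\E\|\ma U^\top\ma G\ma V\|_2^2\big)^{1/2}.
\end{equation}
\end{proposition}
\begin{proof}
By scaling we may take $a=1$. Deleting the mode at $\zeta_0$ shows that $\rho(\ma h)\le1$.

Here $B=z(z^r-\frac15)/(1-\frac15z^r)$, so $|B'(0)|=\frac15$ and $|B'(\zeta_j)|=5r/24$ for $j\ge1$.
Also $1-|\zeta_j|^2$ is of order $1/r$ for $j\ge1$.
Hence $(1-|\zeta_j|^2)|B'(\zeta_j)|\ge1/C$ for all $j$.
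By Carleson's theorem \cite[Thm.~VII.1.1]{Gar07},
any values of modulus at most one at these points are attained by a function of $\Hd^\infty$ norm at most $C$.
Let $\ma h'\in\ell_2$ have degree less than $q$, and let $b$ be its Blaschke product.
By Rouch\'e's theorem, no function of norm less than one agrees with $b$ at $q$ points.
So $|b(\zeta_j)|\ge1/C$ for some $j$.
Taking $v=B/(z-\zeta_j)$ and using \eqref{eq:mult},
\[
\|\ma h-\ma h'\|_2\ge\|\Gamma b\|_2\ge\frac{|\langle v,\Gamma b\rangle|}{\|v\|_2}
=c_j|b(\zeta_j)B'(\zeta_j)|(1-|\zeta_j|^2)^{1/2}\ge1/C.
\]

Now suppose $s=\sigma_q(\ma U^\top\ma H\ma V)>0$.
Multiplying $\ma U$ and $\ma V$ on the right by contractions does not increase the norm of the noise.
By the singular value decomposition we may therefore assume that both have $q$ columns and $\ma U^\top\ma H\ma V=s\ma I$.
Regard the columns as polynomials $u_i$ and $v_i$, and let $|\ma u|^2=\sum_i|u_i|^2$ and $|\ma v|^2=\sum_i|v_i|^2$.
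The identity $\sum_jc_ju_i(\zeta_j)v_l(\zeta_j)=s\delta_{il}$ involves only square matrices.
Permuting the factors cyclically shows that $F=\sum_iu_iv_i$ satisfies $F(\zeta_j)=s/c_j$.

Put $\nu^2=\epsilon^{-2}\E\|\ma U^\top\ma G\ma V\|_2^2$.
For a unit vector $\ma x$ and $u=\sum_ix_iu_i$,
\begin{equation}\label{eq:row}
\int|u|^2|\ma v|^2=\epsilon^{-2}\,\E\|\ma x^\top\ma U^\top\ma G\ma V\|_2^2\le\nu^2.
\end{equation}
Summing over a basis gives $\int|F|^2\le q\nu^2$.
Next choose $\ma x$ with $|u(0)|=|\ma u(0)|$.
Jensen's inequality, \eqref{eq:row}, and the subharmonicity of $\log|u|$ give
$\log|\ma u(0)|+\int\log|\ma v|\le\log\nu$.
The same holds with $\ma u$ and $\ma v$ exchanged.
Adding the two and using $|F|\le|\ma u||\ma v|$ and $F(0)=s$, we get $\int\log|F|\le\log(\nu^2/s)$.

The average $\omega$ of the Poisson kernels at $\zeta_1,\ldots,\zeta_r$
is the Poisson kernel at $1/5$ evaluated at $z^r$.
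So $\frac23\le\omega\le\frac32$, and $\omega=\frac23+\frac13\omega_1$ for a probability density $\omega_1\le\frac52$.
By subharmonicity and Jensen's inequality again,
\[
\log(s\sqrt r)\le\int\omega\log|F|\le\tfrac23\log(\nu^2/s)+\tfrac16\log\big(\tfrac52q\nu^2\big).
\]
Rearranging gives $s\le C\nu q^{-1/5}$.
\end{proof}

When $a$ is a small multiple of $\epsilon q^{1/5}$,
the $q$th singular value lies below the root mean square norm of the noise,
even for weights chosen with full knowledge of $\ma h$.
Weyl's theorem then gives no assurance that it clears the threshold.
Yet for $N=2\lceil q\log q\rceil$, fixed $\alpha$, and large $q$, both conditions in \eqref{eq:hyp} hold,
because $\sum_{t\ge n}|h_t|^2\le2a^2r\,25^{-n/r}$.
Algorithm~\ref{alg} therefore returns the exact degree with probability at least $1-\alpha$.

\section{Conclusion}
For an impulse response that dies out by the middle of the record, observed in white Gaussian noise of known level,
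the McMillan degree can be certified as soon as the margin exceeds the noise level by a polylogarithmic factor
(Theorem~\ref{thm:main}).
No valid bound can do with a margin below the noise level (Proposition~\ref{prop:limit}),
and comparing weighted singular values with the norm of the noise can lose a power of the degree
(Proposition~\ref{prop:svd}).

Several questions remain.
The best exponent of the logarithm lies between $1/2$ and $5/2$.
We have not optimized $C_0$, studied rounding errors, or tested the algorithm numerically.
Finally, our guarantee of exactness concerns responses that are within the noise level of a system with a large margin.
When the modes fade gradually into the noise, as in the beam example of \cite{Hok20},
our bound is still valid, but we have not shown that it is close to the best possible one.

\end{document}
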